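\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,ruled,noend,noline]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ack}{\textsc{Ackermann}}

\begin{document}
\title{K-Step versus Infinite-Step Opacity in Labeled Petri Nets: The Border of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite automata, current-state, K-step, and infinite-step opacity can be transformed into one another without adding observable events. We show that this fails for labeled Petri nets, and we determine where it fails.
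Fix the observation language $L$ of any net, and consider the nets whose observations lie in $L$, with semilinear sets of secret and non-secret markings.
If $L$ is slender, that is, has boundedly many strings of each length, then K-step opacity is decidable and Ackermann-complete for every finite K. The same holds for infinite-step opacity if, in addition, $L$ is finite or there are no neutral markings (markings that are neither secret nor non-secret).
Every remaining case is undecidable, already with three unbounded places and no unobservable events.
In particular, with one observable event and neutral markings allowed, K-step opacity is decidable for all finite K, whereas infinite-step opacity is undecidable.
\end{abstract}
\begin{IEEEkeywords}
K-step opacity, Infinite-step opacity, Petri nets, Decidability, Slender languages
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{O}{pacity} formalizes the requirement that an intruder who knows a system, and sees some of its events, cannot infer a secret about its evolution. It was formulated for Petri nets by Bryans et al.~\cite{BKR} and for automata by Saboori and Hadjicostis~\cite{SH07}; Jacob et al.~\cite{JLF} survey the area. This paper concerns labeled Petri nets whose secret is a set of markings.

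The state-based notions differ in how long a visit to the secret must stay hidden. Current-state opacity (CSO) protects it only while it lasts, K-step opacity (K-SO) for K further observations, and infinite-step opacity (INSO) forever~\cite{SH07,SH12}.

For finite automata, this choice has little algorithmic effect. With $n$ states, INSO is the same as $(2^n-2)$-step opacity~\cite{YL}. Balun and Masopust~\cite{BM} verify K-SO in time independent of K, and they transform the three notions into each other in polynomial time without adding observable events. Two features need separate treatment in their constructions~\cite{BM,BM0}: a single observable event, and \emph{neutral} states, which are neither secret nor non-secret. Their work raises the question of whether the equivalence of the notions is inherent in opacity or is an effect of finiteness.

Bounded Petri nets are finite-state, and both K-SO and INSO can be verified for them~\cite{Lan}. For unbounded nets, already CSO is undecidable~\cite{Tong}, even with one secret marking~\cite{MY}. These proofs reduce from language inclusion, whose classical undecidability proofs use rich observations. The observed string either lists the unknowns of a Diophantine equation~\cite{Hack} or spells out a computation of a counter machine~\cite{J95}. They leave open what happens when the intruder sees less.

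We answer this question for every possible restriction of the observations to the observation language $L$ of a net. The answer, for semilinear secret and non-secret sets, is given in Table~\ref{tab:main} and proved in Theorem~\ref{thm:main}. It depends only on whether $L$ is finite and whether $L$ is \emph{slender}, that is, has boundedly many strings of each length. All undecidable entries hold for nets with three unbounded places and no unobservable events.

\begin{table}[b]
\centering
\caption{K-SO for nets whose observations lie in a fixed observation language $L$. ACK stands for Ackermann-complete.}
\label{tab:main}
\begin{tabular}{@{}lccc@{}}\toprule
 & K finite & \multicolumn{2}{c}{K $=\infty$, neutral markings}\\
$L$ & & excluded & allowed\\ \midrule
finite & ACK & ACK & ACK\\
infinite, slender & ACK & ACK & undecidable\\
not slender & undecidable & undecidable & undecidable\\ \bottomrule
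\end{tabular}
\end{table}

The middle row separates the notions. If the intruder sees only how many transitions have fired, we can decide for each given K whether the secret is kept for K steps. With neutral markings allowed, we cannot decide whether it is kept forever. Thus there is no computable analogue of the bound $2^n-2$, and the transformations for one observable event in~\cite{BM,BM0} do not extend to nets with neutral markings. We are not aware of an earlier separation of K-SO from INSO by decidability.

The last row shows that slenderness is the exact limit. It also yields that inclusion and equality of observation languages within $L$ are decidable if and only if $L$ is slender. They are therefore undecidable within $a^*b^*$, where the same problems for context-free languages are decidable~\cite{Hop}.

The decidable entries use the results of Hauschildt and Jantzen~\cite{Hau,HJ} and of Guttenberg et al.~\cite{GCL} on semilinearity. The undecidable entries have two ingredients. One is a net in which the mere length of an observation certifies a computation. The other is the fact that every non-slender observation language has room for this net.

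\section{Preliminaries}\label{sec:pre}
Let $\N$ be the set of non-negative integers and $\N_\infty=\N\cup\{\infty\}$. A subset of $\N^k$ is \emph{semilinear} if it is definable in Presburger arithmetic. The empty string is $\eps$, the length of a string $v$ is $|v|$, and $v^\omega=vvv\cdots$ for $v\ne\eps$.

A \emph{pattern} with $k\ge0$ stars is an expression $E=u_0v_1^*u_1\cdots v_k^*u_k$ with all $v_i\neq\eps$. For $\mathbf n\in\N^k$, we put $E(\mathbf n)=u_0v_1^{n_1}u_1\cdots v_k^{n_k}u_k$. A language $L$ is \emph{bounded} if it is covered by finitely many patterns. It is \emph{bounded semilinear} if, in addition, $\{\mathbf n\mid E(\mathbf n)\in L\}$ is semilinear for every pattern $E$. Bounded context-free languages are bounded semilinear by Parikh's theorem~\cite{Par}.

A \emph{net} with $d$ counters is a structure $G=(Q,\Sigma,T,I)$. Here $Q$ is a finite set of states, $I$ is a finite nonempty set of initial \emph{markings} from $Q\times\N^d$, and $T\subseteq Q\times\Sigma\times\N^d\times\N^d\times Q$ is a finite set of transitions. A transition $(p,\sigma,\mathbf u,\mathbf v,q)$ generates the event $\sigma$ and leads from any marking $(p,\mathbf x)$ with $\mathbf x\ge\mathbf u$ to $(q,\mathbf x-\mathbf u+\mathbf v)$. If we give only its \emph{effect} $\mathbf v-\mathbf u$, then $\mathbf u$ is the least possible. Nets with one state are the usual labeled Petri nets. Conversely, viewing states as safe places turns a net with $d$ counters into a labeled Petri net with at most $d$ unbounded places.

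A \emph{run} is a finite firing sequence from an initial marking. The alphabet $\Sigma$ has a subset $\Sigma_o$ of \emph{observable} events, and the \emph{observation} of a firing sequence is the string of observable events it generates. The \emph{observation language} $O(G)$ consists of the observations of all runs. It is closed under prefixes.

A \emph{section} is a subset of $\N^k$ obtained from the reachable markings of a net by intersecting with a semilinear set and projecting to $k$ counters. Semilinear sets are sections, and sections are closed under union and Cartesian product, by constructions that take elementary time. We use the following known results.
\begin{itemize}
\item[F1.] Every section $X\subseteq\N$ is semilinear~\cite{HJ,ASSZ}.
\item[F2.] Whether a given section is semilinear is decidable~\cite{Hau}, and in Ackermannian time~\cite{GCL}.
\item[F3.] The set $H=\{(n,m)\mid m\le 2^n\}$ is a section and is not semilinear~\cite{HP}.
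\item[F4.] Reachability of a marking is \Ack-hard~\cite{CO,Ler}.
\item[F5.] Inclusion of $O(G)$ in a given regular language is decidable, as it is a coverability question~\cite{KM}.
\item[F6.] Call the set of observations of the runs ending in a given semilinear set a \emph{reachability language}. It is undecidable whether a reachability language contains all strings over its alphabet~\cite{VV}.
\end{itemize}

We also need to know what observation languages look like. A \emph{wedge} is a language
\[
 \{uv^iw\hat v^{\,j}\mid 0\le j\le i\},
\]
where $v,\hat v\ne\eps$ and $w$ is not a prefix of $v^\omega$. The next lemma is proved in Appendix~\ref{app:str}.

\begin{lem}\label{lem:str}
Let $L$ be the observation language of a net.
\begin{itemize}
\item[(a)] If $L$ is infinite, then $uv^*\subseteq L$ for some $u$ and $v\neq\eps$.
\item[(b)] $L$ is slender iff it is covered by finitely many patterns with at most one star each.
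\item[(c)] $L$ is not slender iff it contains a wedge.
\item[(d)] If $L$ is not bounded, there are strings $v\ne w$ of equal length such that every string of $\{v,w\}^*$ is a suffix of a string of $L$.
\end{itemize}
\end{lem}

\section{K-Step Opacity of Nets and Its Verification}
For a set $M$ of markings, let $D(M)$ be the set of pairs $(\alpha,\beta)$ such that some run with observation $\alpha$ ends in $M$ and can be continued by a firing sequence with observation $\beta$. The definition of K-SO in~\cite{BM} then reads as follows.

\begin{defn}
Let $Q_S$ and $Q_{NS}$ be disjoint semilinear sets of \emph{secret} and \emph{non-secret} markings of a net $G$, and let $K\in\N_\infty$. The net $G$ is \emph{K-step opaque} if every pair $(\alpha,\beta)\in D(Q_S)$ with $|\beta|\le K$ belongs to $D(Q_{NS})$.
\end{defn}

The cases $K=0$ and $K=\infty$ are CSO and INSO. Markings outside $Q_S\cup Q_{NS}$ are \emph{neutral}. The secret is \emph{given by states} if membership in $Q_S$ and $Q_{NS}$ does not depend on the counters.

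Our algorithm works with patterns that cover $O(G)$. For a pattern $E$ and a semilinear set $M$ of markings, let
\begin{multline*}
[M]_E=\{(\mathbf n,j)\mid j\le K,\ E(\mathbf n)=\alpha\beta\\
 \text{for some }(\alpha,\beta)\in D(M)\text{ with }|\beta|=j\}.
\end{multline*}
For example, if $a$ is the only observable event, then $E=a^*$ covers $O(G)$. A pair $(n,j)\in[M]_E$ says that, after $n$ observed events, the net may have been in $M$ exactly $j$ events earlier.

The set $[M]_E$ is a section. To see this, run $G$ together with an NFA for $E$ that reads the observation, and count the iterations of each star in a new counter. Keep a second copy of the marking of $G$. At a nondeterministically chosen moment, stop updating the copy and start counting observable events in one more counter $j$. At the end, require that this moment has occurred, that the NFA accepts, that the copy lies in $M$, and that $j\le K$. This condition is semilinear.

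Opacity is an inclusion between such sections. Algorithm~\ref{alg} turns it into a question of semilinearity, in the manner of Greibach~\cite{Gre}.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{K-SO of a net with bounded observations}\label{alg}
\KwIn{A net $G$, sets $Q_S$ and $Q_{NS}$, $K\in\N_\infty$, and finitely many patterns covering $O(G)$.}
\For{every given pattern $E$}{
 Construct $X:=[Q_S\cup Q_{NS}]_E$ and $Y:=[Q_{NS}]_E$\;
 \If{$(Y\times\N^2)\cup(X\times H)$ is not semilinear}{\Return \texttt{false}}
}
\Return \texttt{true}
\end{algorithm}

\begin{lem}\label{lem:eq}
Let $Y\subseteq X$ be sections, and let $X$ be semilinear. Then $Y=X$ iff the section $Z=(Y\times\N^2)\cup(X\times H)$ is semilinear.
\end{lem}
\begin{proof}
If $Y=X$, then $Z=X\times\N^2$. If $\mathbf x\in X\setminus Y$, then the fiber of $Z$ over $\mathbf x$ is $H$, whereas all fibers of a semilinear set are semilinear.
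\end{proof}

The test does not need a semilinear description of $X$. It is enough to know that one exists.

\begin{thm}\label{thm:alg}
Algorithm~\ref{alg} returns \texttt{true} iff $G$ is K-SO, provided that one of the following holds:
\begin{itemize}
\item[(i)] no given pattern has a star;
\item[(ii)] every given pattern has at most one star and $K$ is finite;
\item[(iii)] there are no neutral markings, and either every given pattern has at most one star or $O(G)$ is bounded semilinear.
\end{itemize}
\end{thm}
\begin{proof}
We have $X=[Q_S]_E\cup Y$, a vector $(\mathbf n,j)$ determines the pair $(\alpha,\beta)$, and the patterns cover $O(G)$. Hence $G$ is K-SO iff $X=Y$ for every given pattern. By Lemma~\ref{lem:eq}, it suffices to show that $X$ is semilinear.

If $E$ has no star, then $X$ is finite. If $E$ has one star and $K$ is finite, then $X$ is a union of $K+1$ sets $X_j\times\{j\}$. Each $X_j\subseteq\N$ is a section, and F1 applies.

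If there are no neutral markings, then every marking on a run lies in $Q_S\cup Q_{NS}$, so that
\[
X=\{(\mathbf n,j)\mid E(\mathbf n)\in O(G),\ j\le\min(K,|E(\mathbf n)|)\}.
\]
The section $\{\mathbf n\mid E(\mathbf n)\in O(G)\}$ is semilinear, by F1 or by the assumption on $O(G)$. Since $|E(\mathbf n)|$ is affine in $\mathbf n$, the set $X$ is semilinear too.
\end{proof}

If suitable patterns exist, they can be found by enumeration, using F5. By Lemma~\ref{lem:str}(b), a single algorithm therefore handles all nets with slender observations and all finite $K$. For a fixed $L$, we obtain the exact complexity.

\begin{thm}\label{thm:ack}
Fix an observation language $L$. Deciding K-SO of nets with $O(G)\subseteq L$, or with $O(G)=L$, is \Ack-complete if $L$ is finite, if $L$ is slender and $K$ is finite, and if $L$ is slender and there are no neutral markings. The same holds for nets with $O(G)=L$ and no neutral markings if $L$ is bounded semilinear. In each case, $K$ may be fixed or part of the input.
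\end{thm}
\begin{proof}
The patterns are fixed with $L$, and the sections are constructed in elementary time. The upper bounds thus follow from Lemma~\ref{lem:str}(b), Theorem~\ref{thm:alg}, and F2.

For hardness, take a net $G_0$ and a marking $m$ of it, and make all events of $G_0$ unobservable. Let $G$ run $G_0$ independently in parallel with a fixed net for $L$, so that $O(G)=L$. A marking of $G$ is non-secret if its $G_0$-component is $m$, and secret otherwise. If $m$ is reachable, then $D(Q_{NS})$ contains all $(\alpha,\beta)$ with $\alpha\beta\in L$. Otherwise, $D(Q_{NS})=\emptyset$ and $(\eps,\eps)\in D(Q_S)$. So, for every $K$, the net $G$ is K-SO iff $m$ is reachable, and F4 applies.
\end{proof}

\section{Undecidability and Separation of the Notions}
We now show that the remaining entries of Table~\ref{tab:main} are undecidable. Both reductions use the net of the next subsection.

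\subsection{Certifying a Computation by the Length of a Run}\label{sec:net}
Let $\M$ be a two-counter machine started with zero counters. Whether $\M$ halts is undecidable~\cite{Min}. As usual, we store counter values $c_1,c_2$ as the number $2^{c_1}3^{c_2}$, initially $1$. For $c\in\{2,3\}$, an increment maps $k$ to $ck$, a successful decrement maps $ck$ to $k$, and the zero branch of a test maps $ck+r$ to itself for $0<r<c$. Thus $\M$ is given by a finite set of locations, an initial location $\ell_0$, and finitely many rules
\begin{equation}\label{eq:rule}
(\ell,\,qk+r)\ \longrightarrow\ (\ell',\,pk+r)\qquad\text{for all }k\in\N,
\end{equation}
where $p,q\in\{1,2,3\}$ and $0\le r<q$. It halts iff, for some $n$, it has no computation of $n$ steps from $(\ell_0,1)$.

We construct a net $N$ with counters $x,y,z$. The \emph{size} of a marking is $x+y+z$. For now, each transition carries a positive integer \emph{duration} instead of an event, and the \emph{time} of a run is the sum of the durations.

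The net works in rounds. A round that simulates a rule correctly multiplies the size by six, and every other round multiplies it by less. Exposing errors through a deficit in this way builds on weak exponentiation~\cite{HP} and on the zero tests of Czerwi\'nski et al.~\cite{CJLLO}. Our intruder, however, sees neither the rounds nor the counters. We therefore choose the durations so that time and size together determine the number of rounds.

The states of $N$ include the locations of $\M$ and the states $q_0$, $h$, $h_1$, $h_2$, $q_s$, $q_{ns}$. The initial marking is $(q_0,0,0,0)$. There are four groups of transitions.
\begin{enumerate}
\item \emph{Start.} From $q_0$, go to $\ell_0$ with effect $(1,0,0)$, or to $h$ with effect $(0,1,0)$. Both transitions have duration $1$.
\item \emph{Simulation rounds.} Every rule~\eqref{eq:rule} gets four new states $g_1,\dots,g_4$ and the transitions in the upper part of Table~\ref{tab:net}.
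\item \emph{Reference rounds.} They lead from $h$ back to $h$ by the transitions in the lower part of Table~\ref{tab:net}.
\item \emph{Exits.} With no effect and duration $2$, go from $h$ to $q_s$, and from every location of $\M$ to $q_{ns}$. With effect $(0,-1,0)$ or $(0,0,-1)$ and duration $1$, go from $h$ to $q_{ns}$.
\end{enumerate}

\begin{table}
\centering
\caption{A simulation round (top) and the reference round (bottom).}
\label{tab:net}
\begin{tabular}{@{}lcc@{}}\toprule
transition & effect on $(x,y,z)$ & duration\\ \midrule
$\ell\to g_1$ & $(-r,0,0)$ & $1$\\
loop at $g_1$ & $(0,-1,2)$ & $1$\\
loop at $g_2$ & $(0,3,-1)$ & $2$\\
loop at $g_3$ & $(-1,0,3)$ & $2$\\
loop at $g_4$ & $(p,\,6q-p,\,-3q)$ & $3q$\\
$g_1\to g_2$, $g_2\to g_3$, $g_3\to g_4$ & $(0,0,0)$ & $1$ each\\
$g_4\to\ell'$ & $(r,5r,0)$ & $5r+1$\\ \midrule
$h\to h_1$, $h_1\to h_2$ & $(0,0,0)$ & $1$ each\\
loop at $h_1$ & $(0,-1,2)$ & $1$\\
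first loop at $h_2$ & $(0,2,-1)$ & $1$\\
second loop at $h_2$ & $(0,3,-1)$ & $2$\\
$h_2\to h$ & $(0,0,0)$ & $3$\\ \bottomrule
\end{tabular}
\end{table}

\begin{lem}\label{lem:rounds}
The sizes reachable after $n$ reference rounds are exactly $1,\dots,6^n$. After $n$ simulation rounds the size is at most $6^n$, and $6^n$ is reachable iff $\M$ has a computation of $n$ steps.
\end{lem}
\begin{proof}
A reference round does not decrease the size. It turns a token of $y$ into at most six tokens and a token of $z$ into at most three. Moreover, each token of $y$ can independently be turned into any number of tokens from one to six. Hence one round leads from $(0,y,0)$ to every size from $y$ to $6y$, and in particular to $(0,6y,0)$. A round that takes no loop changes nothing. This proves the first claim.

Consider a simulation round starting with counters $(x,y,z)$. Let $k_i$ be the number of iterations of the loop at $g_i$. Let $e_i\ge0$ be the value, on leaving $g_i$, of the counter that this loop decreases. Then
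\begin{align*}
k_1&=y-e_1, & k_2&=z+2k_1-e_2,\\
k_3&=x-r-e_3, & 3qk_4&=e_2+3k_3-e_4 .
\end{align*}
The size grows by $5r+k_1+2k_2+2k_3+3qk_4$, so the new size is
\[
6(x+y+z)-(3z+5e_1+e_2+5e_3+e_4).
\]
Thus the size is multiplied by at most six, with equality iff $z=e_1=e_2=e_3=e_4=0$. In that case $x=qk_4+r$, and the round ends with $pk_4+r$ in the first counter and $0$ in the third. Conversely, if $z=0$ and $x=qk+r$, then all four $e_i$ can be made zero.

The size after the start is $1$. It is therefore $6^n$ after $n$ rounds iff every round multiplies it by six, and such runs correspond to the computations of $\M$ with $n$ steps.
\end{proof}

Let $A_S$ be the set of pairs $(i,s)$ such that $N$ can reach $q_s$ at time $i$ with size $s$. Define $A_{NS}$ in the same way for $q_{ns}$.

\begin{lem}\label{lem:core}
All $(i,s)\in A_S\cup A_{NS}$ satisfy $s\le i$. If $\M$ does not halt, then $A_S\subseteq A_{NS}$. If $\M$ halts, then there is $(i,s)\in A_S$ such that $s'<s$ for all $(i,s')\in A_{NS}$.
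\end{lem}
\begin{proof}
The duration of every loop equals the amount by which it increases the size. The other transitions of a round together take five time units more than they add to the size. Hence, after $n$ rounds, a run with size $s$ has time $s+5n$. For each kind of exit, a run that arrives in $q_s$ or $q_{ns}$ with size $s$ after $n$ rounds then has time
\begin{equation}\label{eq:time}
i=s+5n+2 .
\end{equation}
In particular, $s\le i$.

By Lemma~\ref{lem:rounds}, the sizes possible in $q_s$ after $n$ rounds are $1,\dots,6^n$. Those possible in $q_{ns}$ are $0,\dots,6^n-1$, together with $6^n$ iff $\M$ can make $n$ steps. If $\M$ does not halt, this gives $A_S\subseteq A_{NS}$.

Suppose that $\M$ cannot make $n$ steps. Put $s=6^n$ and $i=s+5n+2$, so that $(i,s)\in A_S$. Assume that $q_{ns}$ is reached at time $i$ after $n'$ rounds with size $s'\ge s$. By~\eqref{eq:time}, $n'\le n$. Then $6^n\le s'\le 6^{n'}$ forces $n'=n$ and $s'=6^n$, so $\M$ can make $n$ steps, a contradiction.
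\end{proof}

Finally, we replace durations by events. A \emph{chain} for a nonempty string $v$ is a path through new states that generates $v$ and whose first transition carries the whole effect. For observable strings $u$ and $v\neq\eps$, the net $N[u,v]$ first generates $u$ and then behaves as $N$, with every transition of duration $k$ replaced by a chain for $v^k$. Time $i$ in $N$ becomes observation $uv^i$ in $N[u,v]$.

\subsection{Infinite-Step Opacity for Infinite $L$}\label{sec:inso}
Let $L$ be infinite, and take $uv^*\subseteq L$ by Lemma~\ref{lem:str}(a). We construct $G_1$ from $N[u,v]$ by adding a state $f$, chains for $v$ without effect from $q_s$ and from $q_{ns}$ to $f$, and three chains for $v$ from $f$ to $f$ that decrement $x$, $y$, and $z$, respectively. State $q_s$ is secret, state $q_{ns}$ is non-secret, and all other states are neutral. From $q_s$ or $q_{ns}$ with size $s$, the possible further observations are exactly the prefixes of $v^{s+1}$.

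As an illustration, let $u=\eps$ and $v=a$, and let $\M$ have no rules. After $a^{13}$, the net can be in $q_s$ with size $6$ and then make seven more steps. It can be in $q_{ns}$ only with size $1$, and then it can make two more steps. So $G_1$ is not $3$-step opaque. The longer $\M$ runs, the longer the intruder has to wait for such a discrepancy.

\begin{thm}\label{thm:inso}
If $L$ is an infinite observation language, then INSO is undecidable for nets with $O(G)\subseteq L$ and with neutral markings allowed. This holds for three counters, one initial marking, no unobservable events, and a secret given by states.
\end{thm}
\begin{proof}
Every observation of $G_1$ is a prefix of $uv^\omega$, and hence lies in $L$. By construction, $G_1$ is INSO iff for every $(i,s)\in A_S$ there is $(i,s')\in A_{NS}$ with $s'\ge s$. By Lemma~\ref{lem:core}, this holds iff $\M$ does not halt.
\end{proof}

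Theorems~\ref{thm:ack} and~\ref{thm:inso} with $L=a^*$ separate the notions.

\begin{cor}\label{cor:sep}
For nets with one observable event and with neutral markings allowed, K-SO is decidable when a finite $K$ is part of the input, and INSO is undecidable. Within this class, there is consequently
\begin{itemize}
\item no computable $\kappa(G,Q_S,Q_{NS})\in\N$ such that $\kappa$-step opacity implies INSO;
\item no computable transformation of INSO to K-SO with a finite $K$;
\item no computable transformation that preserves INSO and removes the neutral markings. \qed
\end{itemize}
\end{cor}

\subsection{Every K for Non-Slender $L$}
Let $L$ be non-slender, and take a wedge $\{uv^iw\hat v^{\,j}\mid j\le i\}\subseteq L$ by Lemma~\ref{lem:str}(c). The string $w$ can now show the intruder when the exit was taken, which makes both the delay and the neutral markings unnecessary.

We construct $G_2$ from $N[u,v]$ by adding states $f_s$ and $f_{ns}$, with chains for $w$ without effect from $q_s$ to $f_s$ and from $q_{ns}$ to $f_{ns}$. Each of the two new states has three chains for $\hat v$ back to itself, which decrement $x$, $y$, and $z$, respectively. State $f_s$ is secret, and all other states are non-secret.

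\begin{thm}\label{thm:wedge}
If $L$ is a non-slender observation language, then, for every $K\in\N_\infty$, K-SO is undecidable for nets with $O(G)\subseteq L$. This holds for three counters, one initial marking, no unobservable events, a secret given by states, and no neutral markings.
\end{thm}
\begin{proof}
Every observation of $G_2$ is a prefix of $uv^\omega$, or of $uv^iw\hat v^{\,s}$ for some $(i,s)\in A_S\cup A_{NS}$. Since $s\le i$ and $L$ is closed under prefixes, $O(G_2)\subseteq L$.

Assume that $\M$ does not halt, and let $(\alpha,\beta)\in D(Q_S)$. Then $\alpha\beta$ is a prefix of $uv^iw\hat v^{\,s}$ for some $(i,s)\in A_S$. By Lemma~\ref{lem:core}, this string is also generated by a run through $q_{ns}$, and such a run visits only non-secret markings. Hence $(\alpha,\beta)\in D(Q_{NS})$, and $G_2$ is K-SO for every $K$.

Assume that $\M$ halts. Take $(i,s)$ from Lemma~\ref{lem:core}, and put $\alpha=uv^iw\hat v^{\,s}\in O(G_2)$. Consider any run with observation $\alpha$. As $\alpha$ is not a prefix of $uv^\omega$, the run passes through $q_s$ or $q_{ns}$, say with observation $uv^{i'}$ and size $s'$. Then $\alpha$ is a prefix of $uv^{i'}w\hat v^{\,s'}$. The two strings first differ from $uv^\omega$ at the same position, which gives $i'=i$ and then $s'\ge s$. The run therefore passes through $q_s$. Since every transition is observable, it ends in $f_s$. Thus $(\alpha,\eps)\in D(Q_S)\setminus D(Q_{NS})$, and $G_2$ is not K-SO for any $K$.
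\end{proof}

We can now assemble the classification.

\begin{thm}\label{thm:main}
For every observation language $L$, the complexity of K-SO for nets with $O(G)\subseteq L$ and semilinear sets $Q_S$, $Q_{NS}$ is as in Table~\ref{tab:main}. The column for finite $K$ holds with and without neutral markings. If neutral markings are allowed, the same answers hold for nets with $O(G)=L$. The row of $L$ is computable from a net for $L$.
\end{thm}
\begin{proof}
The table follows from Theorems~\ref{thm:ack}, \ref{thm:inso}, and~\ref{thm:wedge}. To obtain $O(G)=L$ in the last two, add a disjoint net for $L$ all of whose markings are neutral. This changes neither $D(Q_S)$ nor $D(Q_{NS})$.

To compute the row, note that $uv^*\subseteq L$ and the inclusion of a given wedge in $L$ are decidable. Indeed, for the corresponding pattern $E$, apply Lemma~\ref{lem:eq} to $X=\N$ or $X=\{(i,j)\mid j\le i\}$, and to $Y=\{\mathbf n\in X\mid E(\mathbf n)\in L\}$. Covers by patterns can be checked by F5. By Lemma~\ref{lem:str}, finiteness is decided by searching in parallel for a cover without stars and for a subset $uv^*$. Slenderness is decided by searching for a cover with at most one star per pattern and for a wedge.
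\end{proof}

\begin{cor}
Let $L$ be an observation language. For nets with observations in $L$, inclusion and equality of observation languages are decidable iff $L$ is slender. In particular, both are undecidable for nets with three counters, no unobservable events, and languages within $a^*b^*$.
\end{cor}
\begin{proof}
We have $O(G)\subseteq O(G')$ iff the disjoint union of the two nets is CSO, with all markings of $G$ secret and all markings of $G'$ non-secret. This gives decidability for slender $L$. Otherwise, let $G_2'$ be $G_2$ without state $q_s$. Reference rounds generate all prefixes of $uv^\omega$, so the proof of Theorem~\ref{thm:wedge} shows that $O(G_2)\subseteq O(G_2')$ iff $\M$ does not halt. The reverse inclusion always holds.
\end{proof}

\subsection{Prescribed Observations without Neutral Markings}
Theorem~\ref{thm:main} does not cover the variant in which $O(G)$ must equal $L$ and neutral markings are excluded. There the border lies elsewhere. For example, with $O(G)=a^*b^*$, CSO is decidable without neutral markings by Theorem~\ref{thm:ack}, and undecidable with them by Theorem~\ref{thm:main}.

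\begin{thm}\label{thm:exact}
Let $L$ be an observation language and $K\in\N_\infty$. For nets with $O(G)=L$ and no neutral markings, K-SO is decidable if $L$ is bounded semilinear, and undecidable if $L$ is not bounded. Thus, for regular or context-free $L$, it is decidable iff $L$ is bounded.
\end{thm}
\begin{proof}
Decidability is part of Theorem~\ref{thm:ack}. Let $L$ be unbounded, take $v,w$ from Lemma~\ref{lem:str}(d), and let $L'\subseteq\Gamma^*$ be a reachability language. Choose $\#\notin\Gamma$ and an injective code $e\colon\Gamma\cup\{\#\}\to\{v,w\}^k$ for a suitable $k$. Then
\[
B=\bigl(\Sigma_o^*\setminus\Sigma_o^*\,e(\#\Gamma^*\#)\bigr)\ \cup\ \Sigma_o^*\,e(\#L'\#)
\]
is effectively a reachability language. All codewords have the same length, so a string has at most one suffix in $e(\#\Gamma^*\#)$. Every such suffix occurs in $L$. Hence $L\subseteq B$ iff $L'=\Gamma^*$.

Take a net for $B$. Add a non-accepting sink that is reachable from every state by an unobservable transition and has loops for all observable events. Let $G$ be the product of this net with a net for $L$, synchronized on observable events. A marking is non-secret if its first component is accepting, and secret otherwise. Then $O(G)=L$. The set $D(Q_S)$ consists of all $(\alpha,\beta)$ with $\alpha\beta\in L$, and $D(Q_{NS})$ consists of those among them with $\alpha\in B$. So $G$ is K-SO iff $L\subseteq B$, which is undecidable by F6.
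\end{proof}

\section{Conclusions}
We classified K-step opacity of labeled Petri nets with semilinear secrets according to the language in which their observations lie. Decidability requires this language to be slender. If it is slender and infinite, the only undecidable case combines an infinite horizon with neutral markings. The equivalence of the notions for finite automata therefore does not carry over to nets.

Two questions remain open. Theorem~\ref{thm:exact} does not settle bounded languages that are not bounded semilinear. We also do not know whether two counters suffice in Theorem~\ref{thm:inso}. Appendix~\ref{app:few} shows that, with one observable event, the problem is decidable for one counter and contains a Collatz-like problem for two.

\appendices
\section{The Structure of Observation Languages}\label{app:str}
We prove Lemma~\ref{lem:str}. The tools are the well-quasi-ordering of runs due to Jan\v{c}ar~\cite{J90} and the amalgamation of runs~\cite{LS}. The argument for (d) follows Anand et al.~\cite{ASSZ}. For regular languages, (b) is due to P\u{a}un and Salomaa~\cite{PS}.

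\begin{proof}[Proof of Lemma~\ref{lem:str}]
Let $L=O(G)$, and let $\rho$ be a run that fires $t_1,\dots,t_r$ through markings $m_0,\dots,m_r$. An \emph{extension} of $\rho$ is a tuple $(\sigma_0,\dots,\sigma_r)$ of firing sequences for which there are $\mathbf d_0=\mathbf 0$ and $\mathbf d_1,\dots,\mathbf d_{r+1}\in\N^d$ such that $\sigma_k$ leads from $m_k+\mathbf d_k$ to $m_k+\mathbf d_{k+1}$. It yields the run $\sigma_0t_1\sigma_1\cdots t_r\sigma_r$.

Order markings with the same state componentwise. Compare runs with the same initial marking by their final markings and by the subsequence ordering of the pairs $(m_{k-1},t_k)$. By the lemmas of Dickson and Higman, this is a well-quasi-order. Hence there are finitely many \emph{base runs} whose extensions yield all runs.

The componentwise concatenation of two extensions is an extension. Indeed, by monotonicity of firing, $\sigma_k\sigma_k'$ leads from $m_k+\mathbf d_k+\mathbf d_k'$ to $m_k+\mathbf d_{k+1}+\mathbf d_{k+1}'$. The observations of the extensions of $\rho$ thus form a submonoid $\E$ of $(\Sigma_o^*)^{r+1}$. Let $a_k$ be the observation of $t_k$, and put $W(\mathbf z)=z_0a_1z_1\cdots a_rz_r$ for $\mathbf z\in\E$. Then $L$ is the union of the sets $W(\E)$ over the base runs.

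Fix a base run, and call $k$ \emph{active} if $z_k\ne\eps$ for some $\mathbf z\in\E$. If no index is active, $W(\E)$ is a single string. Otherwise, let $g$ and $h$ be the first and the last active index, and write
\[
W(\mathbf z)=u\,C(\mathbf z)\,u',\qquad C(\mathbf z)=z_ga_{g+1}\cdots a_hz_h,
\]
where $u=a_1\cdots a_g$ and $u'=a_{h+1}\cdots a_r$. Some product in $\E$ is nonempty at all active indices. Let $v$ be its component at $g$, and let $\mathbf c$ be the $|v|$-th power of this product. Then $c_g$ is a power of $v$, and all $|c_k|$ are multiples of $|v|$. Since $W(\mathbf c^n)$ begins with $uv^n$, we have $uv^*\subseteq L$. If $L$ is infinite, some base run has an active index, which proves (a).

\emph{Case 1: every $C(\mathbf z)$ is a prefix of $v^\omega$.} Then $W(\E)$ is covered by the patterns $uv^*v'u'$, where $v'$ ranges over the prefixes of $v$.

\emph{Case 2: some $C(\mathbf z)$ is not a prefix of $v^\omega$.} We find a wedge in $L$. For all $n$, we can write
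\[
C(\mathbf c^n\mathbf z\,\mathbf c^n)=x_1^ny_1x_2^n\cdots y_{s-1}x_s^n .
\]
Here $x_1,\dots,x_s$ are the nonempty components of $\mathbf c$, each listed twice, $x_1=c_g$, and $y_1\cdots y_{s-1}=C(\mathbf z)$. Observe that if a factor of a prefix of $v^\omega$ has length divisible by $|v|$, then deleting or repeating it gives another prefix of $v^\omega$.

Let $k\ge1$ be the largest index such that $\pi=x_1y_1\cdots y_{k-1}x_k$ is a prefix of $v^\omega$. Then $k<s$, for otherwise deleting all the $x_j$ would show that $C(\mathbf z)$ is a prefix of $v^\omega$. Let $V$ be the power of $v$ of length $|x_1\cdots x_k|$, and put $w=\pi y_kx_{k+1}$. By the choice of $k$, the string $w$ is not a prefix of $V^\omega=v^\omega$.

The strings $x_1^{i+1}y_1\cdots y_{k-1}x_k^{i+1}$ and $V^i\pi$ are prefixes of $v^\omega$ of the same length, so they are equal. Hence $W(\mathbf c^{i+1}\mathbf z\,\mathbf c^{i+1})$ begins with $uV^iw\,x_{k+1}^i$. As $L$ is closed under prefixes, it contains the wedge $\{uV^iw\,x_{k+1}^j\mid j\le i\}$.

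Consequently, $L$ has a cover as in (b) or contains a wedge. In the former case, $L$ is clearly slender. Suppose that $L$ contains a wedge $\{uv^iw\hat v^{\,j}\mid j\le i\}$. For every $i$ with $|uv^iw|\le n\le|uv^iw\hat v^{\,i}|$, the prefix of length $n$ of $uv^iw\hat v^{\,i}$ lies in $L$. These prefixes are distinct, because they first differ from $uv^\omega$ at different positions. Their number tends to infinity with $n$, so $L$ is not slender. This proves (b) and (c).

For (d), suppose that for every base run and every $k$ the strings $z_k$, $\mathbf z\in\E$, commute pairwise. Then they are powers of a common string, each $W(\E)$ is covered by a pattern, and $L$ is bounded. If $L$ is not bounded, there are therefore $\mathbf z,\mathbf z'\in\E$ and $k$ such that $v=z_kz_k'$ and $w=z_k'z_k$ differ. Every string of $\{v,w\}^*$ is the $k$-th component of an element of $\E$. It is thus a factor of a string of $L$, and a suffix of a prefix of that string.
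\end{proof}

\section{Nets with Fewer than Three Counters}\label{app:few}
\begin{prop}
For nets with one counter and a bounded observation language, K-SO is decidable for all $K\in\N_\infty$.
\end{prop}
\begin{proof}
Semilinear subsets of $\N$ are ultimately periodic. A pushdown automaton can therefore simulate the net together with an NFA for $E$, and can test at the guessed moment whether the marking lies in $Q_S\cup Q_{NS}$. By Parikh's theorem, the set $X$ of Algorithm~\ref{alg} is semilinear, and the algorithm is correct as in Theorem~\ref{thm:alg}.
\end{proof}

For two counters, consider a sequence $x_{i+1}=\lfloor px_i/q\rfloor$ with integers $p>q\ge1$ and $x_0\ge0$. Questions about the residues of such sequences go back to Mahler's $3/2$ problem~\cite{Mah}. We know of no algorithm that decides whether the sequence meets a given residue class.

\begin{prop}
From $p,q,x_0$ and a residue class $R$, one can construct a net with two counters and one observable event, using unobservable events and neutral markings, that is INSO iff no $x_i$ lies in $R$.
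\end{prop}
\begin{proof}
Let $F\colon\N\to\N$ be strictly increasing, with $F(x+b)=F(x)+b'$ for some $b,b'\ge1$ and all $x$. The \emph{gadget} for $F$ is unobservable. It chooses $0\le c<b$ and applies the effect $(-c,F(c))$, then loops with effect $(-b,b')$, and then loops with effect $(1,-1)$. It thus replaces some number $x$ of tokens by $F(x)$ tokens. Since $F(x)-x$ is nondecreasing, size $s$ becomes at most $F(s)$. Moreover, $(s,0)$ can become $(F(s),0)$.

The net starts in a state $h$ with counters $(x_0,0)$. A cycle at $h$ generates $a$ and runs the gadget for $\lfloor px/q\rfloor$. The gadget for $2x+1$ leads from $h$ to $q_s$. The gadget for the function equal to $2x$ on $R$ and to $2x+1$ elsewhere leads from $h$ to $q_{ns}$. We complete the net as in Section~\ref{sec:inso}, with $v=a$.

After $a^i$, the largest size in $q_s$ is $2x_i+1$. The largest size in $q_{ns}$ is the same if $x_i\notin R$, and is smaller otherwise. The claim follows as in Theorem~\ref{thm:inso}.
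\end{proof}

\end{document}
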